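# Range Consistent Answers with Self-Joins: A Trichotomy under Arbitrary Filters

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study range consistent answers under primary keys for aggregation queries whose body is an arbitrary conjunction of atoms. Self-joins, composite keys, and constants are allowed. Rows carry labels from a fixed finite set, which stand for the columns that take no part in joins. A query may select and weight its embeddings by any function of their labels, called a filter. We classify bodies by their behavior under all filters into three classes, and the class of a body can be computed. In the first class, both bounds are expressible in first-order logic with arbitrary aggregate operators, for every filter and operator. In the second, they are not always expressible, but the set of all possible answers is computable in randomized polynomial time for every filter and every polynomial-time operator. In the third, the upper bound of COUNT is NP-hard for some filter. Removing randomness from the second class would place Exact Matching in P. The algorithm combines the three-in-a-tree theorem with Pfaffians in characteristic two.

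## 1 Introduction

A database that violates its primary keys has many *repairs*, each obtained by keeping one row per key value. *Consistent query answering* (CQA) [3] asks what can be said about the answers to a query on all of them. For a query $g()$ that returns a number, the *range semantics* [4] reports the least and the greatest answer.

Amezian El Khalfioui and Wijsen [1] determined when the least answer is expressible in the aggregate logic $\mathsf{AGGR[FOL]}$, for self-join-free queries with a monotone and associative operator. They exclude self-joins because even Boolean CQA has no known classification in their presence. They also leave open most operators that lack monotonicity or associativity.

This paper allows all self-joins and all operators. What makes a classification possible is a change in the object being classified: we fix the joins, and consider all ways of completing them to a query. Take the following query, where Person is the key of Team.

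```sql
SELECT COUNT(*)
FROM   Team AS A, Team AS B
WHERE  A.Partner = B.Person AND B.Partner = A.Person
AND    (A.Dept = 'Sales' OR B.Dept = 'Legal')
```

Its joins form the *body* $\mathit{Team}(\underline{x},y),\mathit{Team}(\underline{y},x)$. Its last line needs only a bounded amount of information about each row, which we call the *label* of the row.

In general, a body $q$ is a list of atoms $F_1,\dots,F_n$, and labels come from a finite set $\Lambda$. A *filter* is a partial function $\varphi:\Lambda^n\to\mathbb Q$. The query

$$g()\;:=\;\mathtt{AGG}(\varphi)\leftarrow q$$

*selects* the embeddings of $q$ on whose labels $\varphi$ is defined, and applies $\mathtt{AGG}$ to the multiset of their $\varphi$-values. Both $\Lambda$ and $\varphi$ are part of the query.

> **Problems $\mathsf{GLB\text{-}CQA}(g())$ and $\mathsf{LUB\text{-}CQA}(g())$.**
> **Input:** A database $\mathbf{db}$ with labels in $\Lambda$.
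> **Output:** $\bot$ if some repair has no selected embedding; otherwise the least, respectively the greatest, value of $g()$ on a repair.

Our main result is the following. Join columns are uninterpreted, and $\mathsf{AGGR[FOL]}$ contains every aggregate operator, as in [1].

**Theorem 1.1 (Trichotomy Theorem).** *There is an algorithm that assigns every body $q$ to one of three classes, with the following properties.*

- **Class I.** *For every query with body $q$, both bounds are expressible in $\mathsf{AGGR[FOL]}$. They are computable in polynomial time if the operator is.*
- **Class II.** *For every query with body $q$ and a polynomial-time operator, both bounds, and even the set of answers over all repairs, are computable in randomized polynomial time. For some $\mathtt{COUNT}$-query with body $q$, the upper bound is not expressible in $\mathsf{AGGR[FOL]}$.*
- **Class III.** *For some $\mathtt{COUNT}$-query with body $q$, the upper bound is NP-hard and not expressible in $\mathsf{AGGR[FOL]}$.*

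The following bodies belong to classes I, II, and III, respectively:

$$
\begin{aligned}
q_1&=E(\underline{x,y},u),\ E(\underline{y,x},v),\\
q_2&=R(\underline x,y),\ R(\underline y,x),\ R(\underline{x'},y'),\ R(\underline{y'},x'),\\
q_3&=E(\underline{x,y},u),\ E(\underline{y,x},v),\ N(\underline x,w).
\end{aligned}
$$

The self-join is responsible for the hardness of $q_3$, because renaming one occurrence of $E$ gives a body in class I. The body $q_2$ encodes Exact Matching in general graphs (Proposition 7.1), so a deterministic algorithm for class II would place that problem in P.

Membership in class III means that some filter is hard, not that all are. For example, $R(\underline x,y),S(\underline y,z)$ is in class III, although its unfiltered count is rewritable [12]. Theorem 1.1 therefore complements [1] and does not subsume it.

The theorem does classify individual unfiltered queries when the filter is stored in the database. Call $q$ a *lookup body* if $F_n=L(\underline{l_1,\dots,l_{n-1}})$, the name $L$ occurs only in $F_n$, and each variable $l_i$ has exactly one other occurrence, at the last position of $F_i$. The atoms $F_1,\dots,F_{n-1}$ may contain any self-joins.

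**Corollary 1.2.** *For every lookup body $q$, on ordinary databases without labels, either both bounds of $\mathtt{COUNT}(*)\leftarrow q$ are computable in randomized polynomial time, or the upper bound is NP-hard.*

Section 2 discusses related work, and Section 3 gives preliminaries. Section 4 introduces the two obstructions behind the trichotomy, *bridges* and *forks*, and proves the lower bounds. Section 5 gives the algorithm for bodies without forks, which is the main technical contribution. Section 6 gives the rewriting for bodies without bridges. Section 7 derives the results above, and Section 8 concludes.

## 2 Related Work

Range semantics was first studied for a single relation [4]. The ConQuer system [12] rewrites a class of self-join-free aggregation queries into SQL, and Dixit and Kolaitis [9] compute ranges with SAT solvers. Rewritability for self-join-free bodies is characterized in [1] for lower bounds of monotone associative operators, and in [2] for upper bounds of SUM. We know of no earlier classification of range consistent answers that covers unrestricted self-joins.

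Boolean CQA has been classified for self-join-free queries [17] and for some queries with self-joins, such as paths [16] and queries with two atoms [23]. Bipartite matching appears in [10, 23]. Counting repairs has been classified with self-joins when keys are singletons [21]. Our quantification over filters resembles the conservative version of the constraint satisfaction problem [5], which Fontaine [11] related to CQA.

The closest complexity result is the dichotomy of Livshits, Kimelfeld, and Roy [19] for optimal subset repairs of one relation under functional dependencies. Their algorithm partitions on a common attribute, branches on a consensus value, or solves a bipartite matching problem. Ours has analogues of these three steps. It must also handle rows that play several roles, products of counts, and all possible answers instead of one optimum. Our splitting operation and our anchors are related to the shattering and the separator variables of Dalvi and Suciu [8].

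We use the three-in-a-tree theorem of Chudnovsky and Seymour [7]. The particles of a strip decomposition and their encoding by matchings are due to Chudnovsky, Pilipczuk, Pilipczuk, and Thomassé [6], who also prove a bound on paths similar to the one in Appendix B. Exact Matching [24] has a randomized algebraic algorithm [22] and is not known to be in P for general graphs [14]. The use of characteristic two to remove signs goes back at least to Valiant [26].

## 3 Preliminaries

**Facts, rows, and repairs.** Values come from an infinite set $\mathbf{dom}$. The key of a relation name is a prefix of its positions, and is underlined. An atom or fact is *full-key* if all its positions are in the key, and *uncertain* otherwise. A *block* is specified by a relation name and values for its key.

A set of facts is *consistent* if no two of them belong to the same block. It *uses* the blocks to which its facts belong. Two consistent sets *conflict* if their union is inconsistent.

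A *row* is a fact together with a label. A *database* is a finite set of rows in which every full-key fact has at most one label. An uncertain fact may have several labels, since its label is a non-key column. A *repair* keeps exactly one row of each nonempty block.

**Profiles.** An *embedding* of $q$ in a repair $\mathbf r$ is a valuation $\theta$ of $\mathsf{vars}(q)$ such that each $\theta(F_i)$ is the fact of a row of $\mathbf r$. These rows give $\theta$ a tuple of labels. Let $d=|\Lambda|^n$. The *profile* of $\mathbf r$ is the vector in $\mathbb N^d$ that counts the embeddings with each label tuple. The *spectrum* of $\mathbf{db}$ is the set of profiles of its repairs. It has polynomial size, and it determines the possible answers to every query with body $q$ and label set $\Lambda$.

**Aggregate logic.** $\mathsf{AGGR[FOL]}$ extends first-order logic with equalities between numerical terms and with terms $\mathsf{Aggr}_{\mathcal F}\,\vec y\,[r,\psi]$, for every operator $\mathcal F$ on finite multisets of numbers [1, 15].

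Every function of natural-valued terms $t_0,\dots,t_{k-1}$ is again a term. Indeed, a unary function is an aggregate over a singleton, and the $k$ arguments can be recovered from the set $\{kt_i+i\mid i<k\}$. Over uninterpreted values, every sentence of the logic is Hanf-local [15], [18, Corollary 8.26 and Exercise 8.16].

**Strip decompositions.** An *(extended) strip decomposition* $(H,\eta)$ of a graph $G$ consists of a simple graph $H$ and a partition of $V(G)$ into possibly empty *parts*. There is a part $\eta(o)$ for each vertex, edge, and triangle $o$ of $H$. For each endpoint $x$ of an edge $e$, there is also a set $\eta(e,x)\subseteq\eta(e)$, called an *end at $x$*. Two conditions must hold.

1. For distinct edges $e,f$ at $x$, every vertex of $\eta(e,x)$ is adjacent to every vertex of $\eta(f,x)$.
2. Every other edge of $G$ between different parts joins $\eta(x)$ to an end at $x$, or joins $\eta(T)$ to $\eta(e,x)\cap\eta(e,y)$ for an edge $e=xy$ of a triangle $T$.

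**Theorem 3.1** ([7], as stated in [20, Theorem 6])**.** *Given a graph $G$ and $Z\subseteq V(G)$ with $|Z|\ge2$, one can find in polynomial time either an induced tree containing three vertices of $Z$, or a strip decomposition with the following properties. All ends, and the parts of all isolated vertices of $H$, are nonempty. For every $z\in Z$, the set $\{z\}$ is the end at a leaf of $H$.*

A *selection* $s$ assigns to some vertices of $H$ an incident edge. The end $\eta(e,x)$ is *selected* if $s(x)=e$. The *particles of $s$* are the following sets [6].

- For each edge $e$, with $J=\{x\in e\mid s(x)=e\}$, the set $P_e^J$. It consists of $\eta(e)$ minus its unselected ends, the parts $\eta(x)$ for $x\in J$, and, if $J=e$, the parts of all triangles containing $e$.
- Each vertex part and each triangle part that was not included above.

The *corners* of a particle are the vertices of the edge, vertex, or triangle that indexes it. Two facts follow directly from the definitions.

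- **(A)** The particles of $s$ partition the vertices of $G$ that lie in no unselected end.
- **(B)** A vertex outside a particle $P$ of $s$ with a neighbor in $P$ lies in an unselected end at a corner of $P$.

In particular, no edge of $G$ joins two particles of the same selection.

## 4 Bridges and Forks

Let $C$ be a finite set of values containing the constants of $q$, and let $S$ be a consistent set of facts over $C$. Informally, $C$ and $S$ stay unchanged in a reduction. A tile is an embedding with one connected portion that the reduction can copy.

**Definition 4.1 (Tile).** A *tile over $(C,S)$* is a pair $(\theta,A)$, with $\theta$ a valuation of $\mathsf{vars}(q)$ and $\emptyset\ne A\subseteq q$, such that:

1. $\theta(q)$ is consistent, and each of its uncertain facts with all key values in $C$ belongs to $S$;
2. every atom of $A$ has a variable mapped outside $C$, and $A$ is connected through such variables; and
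3. no value outside $C$ occurs in both $\theta(A)$ and $\theta(q\setminus A)$.

Values outside $C$ are *free* if they occur in $\theta(A)$, and *private* if they occur in $\theta(q\setminus A)$. The *trace* of the tile is the set of uncertain facts of $\theta(A)$. Every fact of the trace has a free value in its key. ◁

**Definition 4.2 (Spider).** A *$k$-spider* over $(C,S)$ is a tree consisting of a center and $k$ possibly empty paths attached to it, called *legs*, with a tile at each node. The *tip* of a leg is its last node, or the center if the leg is empty. We require:

- **(S1)** The private values of a node occur at no other node.
- **(S2)** The traces of adjacent nodes use a common block. The traces of two non-adjacent nodes are distinct and do not conflict.
- **(S3)** There are pairwise disjoint sets $X_1,\dots,X_k$ of free values such that the tip of leg $i$ is the one and only node whose trace has a key with all values in $C\cup X_i$.

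A *bridge* is a $2$-spider, and a *fork* is a $3$-spider. Deleting a leg from a fork gives a bridge. ◁

**Example 4.3.** In a spider for $q_1$, all keys in all traces have the same nonempty set of free values. Hence $q_1$ has no bridge.

Every trace for $q_2$ has the form $\{R(\underline a,b),R(\underline b,a)\}$. One tile with $a\ne b$ is a bridge, with $X_1=\{a\}$ and $X_2=\{b\}$. Suppose there were a fork. Each leg determines a block of the center: one shared with its first node or, for an empty leg, one whose key is in $X_i$. Two legs determine the same block. If either is empty, this contradicts (S3). Otherwise it contradicts (S2), because distinct traces for $q_2$ that share a block conflict.

For $q_3$, map $u,v,w$ to one value in $C$, and denote a tile by its values for $(x,y)$. Take the center $(a,b_1)$, the leg $(b_1,a)$, and the legs $(a,b_i),(b_i,a)$ for $i=2,3$. This is a fork with $X_i=\{b_i\}$. If one $E$ is renamed, all keys in the traces of a spider contain a common free value, namely that of $x$, or that of $y$ if $x$ is mapped into $C$. Then there is no bridge.

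Finally, $R(\underline x,y),S(\underline y,z)$ has a fork made of three tiles that differ only on $x$. ◁

**Lemma 4.4.** *Given $q$, $k\in\{2,3\}$, and $c\in\mathbb N$, it is decidable whether $q$ has a $k$-spider with $|C|\le c$.*

The proof is in Appendix A. We next show that spiders simulate independent sets. Write $\mathsf{is}(\Gamma)$ for the independence number of a graph $\Gamma$.

**Lemma 4.5.** *Suppose $q$ has a $k$-spider whose legs have $\ell_1,\dots,\ell_k$ nodes. There is a $\mathtt{COUNT}$-query $g()$ with body $q$ with the following property. Let $\Gamma$ be a graph with an isolated vertex, a proper edge coloring $\mathsf{col}$ by $1,\dots,k$, and a proper vertex coloring $\chi$ by four colors. One can construct in polynomial time a database $\mathbf{db}_\Gamma$ on which the upper bound of $g()$ is*

$$\mathsf{is}(\Gamma)+\sum_{e\in E(\Gamma)}\ell_{\mathsf{col}(e)}.\tag{1}$$

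*Proof.* For each vertex $a$ of $\Gamma$, take a copy of the spider, keeping leg $i$ only if $a$ has an edge of color $i$. In this copy, rename a free value $c$ to $(c,\{a,b\})$ if $c\in X_i$ and $ab$ has color $i$, and to $(c,a)$ otherwise. Leave private values and values in $C$ unchanged. For each edge $ab$ of color $i$, join the tips of leg $i$ in the two copies.

The resulting graph $\Gamma^*$ is $\Gamma$ with each edge of color $i$ subdivided $2\ell_i$ times. Subdividing an edge twice increases the independence number by one [25], so $\mathsf{is}(\Gamma^*)$ equals (1). Let $\theta_u$ be the renamed valuation at node $u$.

Condition (S2) holds in $\Gamma^*$. Within a copy, the renaming is injective. A block used by traces in two copies has, before renaming, its key in $C\cup X_i$, where $i$ is the color of an edge between these copies. By (S3), exactly the two joined tips share such a block.

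The *type* of the copy of spider node $v$ at vertex $a$ is $(\chi(a),v)$. Distinct nodes of the same type have no common free value. For a set $I$ of nodes and a fact $f$, let

$$\lambda_I(f)=\{(\mathsf{type}(u),i)\mid u\in I,\ \theta_u(F_i)=f\}.$$

These labels come from a finite set that does not depend on $\Gamma$. The database contains the facts of all $\theta_u(q)$, labeled as follows.

- A fact $f$ in a trace gets the label $\lambda_I(f)$ for every nonempty independent set $I$ of nodes whose traces contain $f$. At most two copies contain such nodes, so there are boundedly many choices.
- Every other fact $f$ gets the single label $\lambda_{V(\Gamma^*)}(f)$. By (S1) and Definition 4.1, it is alone in its block.

The filter selects $(\lambda_1,\dots,\lambda_n)$ if there is a type $\tau$ with $(\tau,i)\in\lambda_i$ for all $i$.

Suppose an embedding $\theta$ is selected through $\tau$. Then each $\theta(F_i)$ equals $\theta_{u_i}(F_i)$ for a node $u_i$ of type $\tau$. Since $A$ is connected through variables with free values, $u_i$ is the same node $u$ for all $F_i\in A$. On $q\setminus A$, all nodes of type $\tau$ agree. Hence $\theta=\theta_u$, and we call $u$ *active*.

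Two adjacent nodes cannot both be active. They would have the same fact $f$ in a shared block, and its chosen label $\lambda_I(f)$ would put both in $I$. Thus a repair has at most $\mathsf{is}(\Gamma^*)$ selected embeddings.

Conversely, let $I$ be independent. Its traces do not conflict, so a repair can keep $(f,\lambda_I(f))$ for each of their facts. Then all nodes of $I$ are active, and their embeddings are distinct because their traces are. Finally, the node of the isolated vertex is active in every repair, so the answer is not $\bot$. ∎

**Theorem 4.6.** *If $q$ has a bridge, the upper bound of some $\mathtt{COUNT}$-query with body $q$ is not expressible in $\mathsf{AGGR[FOL]}$. If $q$ has a fork, the query can be chosen so that its upper bound is also NP-hard.*

*Proof.* Take the query of Lemma 4.5. Independent Set is NP-hard for graphs of maximum degree three [13]. After subdividing every edge twice, such a graph is easily edge-colored with three colors and vertex-colored with four. Adding an isolated vertex gives NP-hardness for forks.

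For inexpressibility, only edge colors $1$ and $2$ are needed. Consider the infinite path on $\mathbb Z$, with vertex $j$ and edge $\{j,j+1\}$ colored by the parity of $j$. Let $\Gamma_N$ be the disjoint union of its segments $[-N,N]$ and $[-N-1,N+1]$. Let $\Gamma_N'$ be the disjoint union of $[-N,N+1]$ and $[-N-1,N]$. Add an isolated vertex to both.

These graphs have equally many edges of each color, and their independence numbers differ by one. So the two upper bounds have different parities.

Compile the labels, the values in $C$, and the private values into relation names, keeping these finitely many values as named isolated elements. The original database is first-order definable from the result, in which every neighborhood is determined by a neighborhood of the colored graph. Since $\Gamma_N'$ arises from $\Gamma_N$ by exchanging the right halves of the two paths, the compiled databases are Hanf-equivalent for any given radius when $N$ is large. Hence the sentence "the upper bound is even" is not Hanf-local. ∎

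## 5 Bodies without Forks

From now on, *bounded* means bounded by a computable function of $q$, independently of $\Lambda$ and $\mathbf{db}$. The procedures of Sections 5 and 6 use the absence of a spider only over sets $C$ of bounded size. Let $c(q)\geq1$ be such a bound, and call a spider *small* if $|C|\le c(q)$.

**Theorem 5.1.** *If $q$ has no small fork, then for every $\Lambda$ there is a randomized polynomial-time algorithm that outputs a subset of the spectrum, and outputs the whole spectrum with probability at least $1-2^{-|\mathbf{db}|}$.*

We assume throughout this section that $q$ has no small fork. We express the profile through counts of connected subqueries, called pieces. A strip decomposition divides the blocks into regions, within which the pieces lose a variable. The results for the regions are then combined by a Pfaffian.

### 5.1 Pieces

To *fix* a block is to branch over its rows, deleting in each branch the other rows of that block. On a branch of the computation, $S$ denotes the set of facts kept in fixed blocks. The set $C$ of *parameters* contains the constants of $q$, the values in $S$, and all values by which we have split so far, in the sense defined below.

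Consider a tuple $p=(A,\alpha,C_p,(D_F)_{F\in A})$. Here $A\subseteq q$, $C_p\subseteq C$, and $\alpha$ maps some variables of $A$ into $C_p$. The other variables of $A$ are *free*. Each $D_F$ is a set of facts of the current database, each obtained from $F$ by an extension of $\alpha$ that maps free variables outside $C_p$.

A *match* of $p$ is an extension $\theta$ of $\alpha$ to $\mathsf{vars}(A)$ such that $\theta(F)\in D_F$ for all $F\in A$ and $\theta(A)$ is consistent. Let $w_i(\lambda)\in\{0,1\}^d$ indicate the label tuples with $i$th entry $\lambda$. For a repair $\mathbf r$, define

$$\mathsf{val}_p(\mathbf r)=\sum_{\theta}\ \prod_{F_i\in A}w_i\big(\text{label of }\theta(F_i)\text{ in }\mathbf r\big).$$

The sum is over matches whose facts all occur in $\mathbf r$, and the product is coordinatewise.

**Definition 5.2 (Piece).** The tuple $p$ is a *piece* if the following hold.

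1. $C_p$ contains the constants of $q$. The set $A$ is connected through free variables and contains an uncertain atom. Every uncertain atom of $A$ has a free variable in its key.
2. No free variable occurs in $q\setminus A$. Moreover, $\alpha$ extends to a valuation $\gamma$ of all non-free variables of $q$, using only parameters and fresh values, such that $\gamma(q\setminus A)$ is consistent and each of its uncertain facts is in $S$ or has a fresh value in its key. ◁

A match of a piece becomes a tile over $(C,S)$ when we rename the values of its free variables injectively to new values and add $\gamma$. The *trace* of a match is its set of uncertain facts.

A *family* $Q$ is a list of boundedly many pieces, and $\mathsf{val}_Q$ is the concatenation of their values. Its *rank* is the largest number of free variables in a piece, or $0$ if it is empty. We *reduce* $Q$ by fixing boundedly many blocks so that, in each branch, $\mathsf{val}_Q$ is a known polynomial function of the value of a new family.

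**Splitting.** Let $E$ be a bounded set of values. To *split $p$ by $E$*, replace $C_p$ by $C_p\cup E$, and consider each partial map $\beta$ from free variables to the newly added values. Add $\beta$ to $\alpha$, and restrict the sets $D_F$ accordingly, so that the remaining free variables avoid $C_p\cup E$. Break $A$ into its connected components through these variables; a ground atom is a component by itself. Then

$$\mathsf{val}_p=\sum_\beta\ \prod_{\text{components }p'\text{ for }\beta}\mathsf{val}_{p'}.$$

Delete a product as soon as one of its factors has no match. Treat the remaining components as follows.

- A component without uncertain atoms has a constant value, which we compute.
- If a component has an uncertain atom with a ground key, fix that block. If the atom is ground, the component now has a constant value. Otherwise, split the component by the values of the chosen fact. The new term with $\beta=\emptyset$ has no match, so the number of free variables decreases.
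- Every other component is a piece. To obtain its $\gamma$, extend the old one by the assignments made and by a fresh copy of one match of each other factor of its product.

Splitting is thus a reduction. When a piece is split, the term $\beta=\emptyset$ gives its *main piece*, unless that term is deleted. All other resulting pieces have fewer free variables.

Initially, we take $A=q$, $\alpha=\emptyset$, and $C_p=\emptyset$, and let $D_F$ contain all facts matching $F$. The value of this tuple is the profile. Splitting it by the constants of $q$ reduces the profile to families of rank at most $|\mathsf{vars}(q)|$.

**Restriction.** A trace lies *inside* a set $U$ of blocks if it uses only blocks of $U$. The family $Q|U$ is obtained by removing from all $D_F$ the uncertain facts outside $U$. A set of values is a *hitting set* for $U$ if every match of $Q|U$ maps some free variable into it. Splitting $Q|U$ by a hitting set deletes all main pieces, and therefore lowers the rank.

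### 5.2 Regions

Different pieces can have different sets $C_p$. We need them to agree wherever they meet.

**Definition 5.3.** A family is *coherent* if the following holds for all pieces $p,p'$ and all uncertain facts $f,f'$ of the same block that occur in their respective sets $D_F$. The sets $C_p$ and $C_{p'}$ contain the same key values of $f$. If $f=f'$, they contain the same values of $f$. ◁

**Lemma 5.4 (Region Lemma).** *For a coherent family $Q$, one can compute in polynomial time a graph $G$ whose vertices include the traces of $Q$, a strip decomposition $(H,\eta)$ of $G$, and a set $U(P)$ of blocks for each particle $P$, called its* region, *such that:*

- **(R1)** *Two traces of $Q$ are adjacent if and only if they conflict. Every trace in $P$ lies inside $U(P)$.*
- **(R2)** *The particles of a selection have disjoint regions. If $P'\subseteq P$, then $U(P')\subseteq U(P)$.*
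- **(R3)** *A trace that uses a block of $U(P)$ is in $P$ or has a neighbor in $P$.*
- **(R4)** *If $x\in e\setminus J$, then no trace in $\eta(e,x)$ lies inside $U(P_e^J)$.*
- **(R5)** *Each region has a hitting set of size at most $12|\mathsf{vars}(q)|$.*

The proof is in Appendix B. It is the only place where the absence of forks is used directly.

After further blocks have been fixed, a trace of $Q$ is *live* if all its facts are still present. A vertex $x$ of $H$ is *resolved* if at most one end at $x$ contains a live trace.

**Lemma 5.5.** *Any vertex of $H$ can be resolved by fixing at most $2n^2$ blocks.*

*Proof.* While two different ends at $x$ contain live traces $t$ and $t'$, fix all blocks of $t$ and $t'$. Every live trace in an end at $x$ conflicts with $t$ or $t'$. A conflict between live traces occurs in a block that is not yet fixed. So every such trace gains a fixed block in each round, and there are at most $n$ rounds. ∎

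**Lemma 5.6 (Isolation Lemma).** *Let $Q$ be coherent, and let $B$ be a block. After fixing boundedly many blocks, one obtains a set $U\ni B$ with a bounded hitting set such that every live trace using a block of $U$ lies inside $U$.*

*Proof.* Whenever no live trace uses $B$, take $U=\{B\}$. Otherwise choose a trace that uses $B$, in a vertex or triangle part if possible. Let $\eta(o)$ be its part. Apply (R3) and (B) to the particle $\eta(o)$, or to $P_o^o$ if $o$ is an edge. They show that every trace of $Q$ using $B$ lies in $\eta(o)$ or in an end at a vertex of $o$.

Resolve the vertices of $o$. For each edge whose end at one of these vertices still contains a live trace, also resolve its other endpoint. Let $s$ select, at each vertex just resolved, the end containing live traces, if there is one.

A live trace using $B$ now belongs to a particle $P$ of $s$ whose corners have all been resolved. By (R3) and (B), every live trace using a block of $U(P)$ belongs to $P$. Take $U=U(P)$, and apply (R1) and (R5). ∎

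### 5.3 Making a Family Coherent

It is tempting to split all pieces by all parameters until they agree. This need not stop after boundedly many steps, because splitting creates ground keys and fixing their blocks creates new parameters. The Isolation Lemma confines those new parameters to a part of smaller rank.

**Lemma 5.7.** *Let $Q$ have rank at most $m$, and let $E_0$ be a bounded set of values. Then $Q$ can be reduced in polynomial time to coherent families of rank at most $m$ in which $E_0\subseteq C_p$ for every piece $p$.*

*Proof.* We use induction on $m$; the case $m=0$ is trivial. We keep the current family in two parts. The part $Q_0$ is coherent and has $E_0\subseteq C_p$ for all its pieces. The part $Q_1$ is arbitrary. Initially $Q_0$ is empty and $Q_1=Q$. Each round below lowers the rank of $Q_1$, so $m$ rounds suffice.

Let $E=E_0\cup\bigcup_{p\in Q_1}C_p$.

*Step 1: make $E\subseteq C_p$ hold throughout $Q_0$.* Call a block *special* if it contains an uncertain fact in a set $D_F$ of some $p\in Q_0$ and all its key values are in $C_p\cup E$. There are boundedly many special blocks. Apply Lemma 5.6 to each, and let $U$ be the union of the resulting sets. Then $U$ has a bounded hitting set, and

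$$\mathsf{val}_{Q_0}=\mathsf{val}_{Q_0|U}+\mathsf{val}_{Q_0|\overline U},$$

where $\overline U$ is the complement of $U$.

Split $Q_0|U$ by the hitting set. Its rank drops below $m$, so by induction it can be made coherent with $E\subseteq C_p$ for all pieces.

Split $Q_0|\overline U$ by $E$. No uncertain atom with a ground key survives, since its facts would lie in special blocks. Each resulting piece therefore has the set $C_p\cup E$ of its parent $p$, and subsets of its sets $D_F$. This preserves coherence.

The two new families have their uncertain facts in disjoint sets of blocks. Their union, the new $Q_0$, is coherent.

*Step 2: move the main pieces of $Q_1$.* Let $E'=E\cup\bigcup_{p\in Q_0}C_p$. Split $Q_1$ by $E'$, and move its main pieces to $Q_0$. This lowers the rank of $Q_1$.

Every piece of $Q_0$ now satisfies $E\subseteq C_p\subseteq E'$. If $f$ belongs to a set $D_F$ of a moved piece, then each value of $f$ is in $E$ or outside $E'$. All pieces of $Q_0$ thus agree on the values of $f$, so $Q_0$ is still coherent. ∎

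### 5.4 Computing in Characteristic Two

Let $\mathbb F$ be a finite field of characteristic two. Give each row a weight in $\mathbb F$ so that the weights in each nonempty block sum to $1$. For a function $X$ on repairs, put

$$\mathbb E[X]=\sum_{\mathbf r}X(\mathbf r)\prod_{\rho\in\mathbf r}\mathsf{weight}(\rho).$$

As for probabilities, $\mathbb E[XY]=\mathbb E[X]\,\mathbb E[Y]$ when $X$ and $Y$ depend on disjoint sets of blocks. Fixing a block expresses $\mathbb E[X]$ as a weighted sum over the branches, where the kept row receives weight $1$.

For a vector $v$ of natural numbers, let $\langle v\rangle$ be the integer with digits $v$, in a polynomially bounded base larger than every possible entry. The *distribution* of $Q$ is $\mathbb E[z^{\langle\mathsf{val}_Q\rangle}]\in\mathbb F[z]$. It has polynomial degree. If $Q$ has been reduced to other families, its distribution is computable from theirs in polynomial time.

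**Lemma 5.8.** *If $|\mathbb F|$ exceeds a suitable polynomial in $|\mathbf{db}|$, the distribution of a family can be computed deterministically in time polynomial in $|\mathbf{db}|$ and $\log|\mathbb F|$.*

*Proof.* We use induction on the rank; the empty family has distribution $1$. By Lemma 5.7, we may assume that $Q$ is coherent. Apply the Region Lemma. By (R5) and induction, we can compute the distribution of every $Q|U(P)$, also after boundedly many further blocks have been fixed.

*Step 1: an expansion over selections.* For a trace $t$ of $Q$, let $\mathsf{val}_t$ be the contribution to $\mathsf{val}_Q$ of all matches with trace $t$. Put $Y_t=z^{\langle\mathsf{val}_t\rangle}-1$. This function depends only on the blocks of $t$, and vanishes unless the repair contains all facts of $t$. Hence

$$z^{\langle\mathsf{val}_Q\rangle}=\prod_t(1+Y_t)=\sum_I\prod_{t\in I}Y_t,$$

and only independent sets $I$ contribute.

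Call a trace of $Q$ *local* if it lies inside the region of a vertex part or a triangle part. For a particle $P$, let $P^*$ consist of the non-local traces of $Q$ in $P$, together with all traces of $Q$ inside the regions of the vertex and triangle parts included in $P$. All traces of $P^*$ lie inside $U(P)$.

An independent set $I$ determines a selection $s$: select the ends that contain a non-local trace of $I$. By (A) and (R2), the sets $P^*$ for the particles of $s$ are disjoint and cover $I$.

Define $\Phi(P)=\prod_{t\in P^*}(1+Y_t)$. For $P=P_e^J$, let $\Psi(P)$ be the sum of $\prod_{t\in I}Y_t$ over those $I\subseteq P^*$ that have a non-local trace in $\eta(e,x)$ for every $x\in J$. For other particles, let $\Psi(P)=\Phi(P)$. Grouping independent sets by their selections and using disjointness of regions gives

$$\mathbb E[z^{\langle\mathsf{val}_Q\rangle}]=\sum_s\ \prod_{P\text{ particle of }s}\mathbb E[\Psi(P)].\tag{2}$$

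*Step 2: computing the factors.* If $P$ is a vertex or triangle part, $P^*$ is the set of all traces of $Q$ inside $U(P)$. So $\mathbb E[\Phi(P)]$ is the distribution of $Q|U(P)$.

We claim that the same holds for $P=P_e^J$ in any branch where, for each $x\in J$, no end at $x$ other than $\eta(e,x)$ contains a live trace. Let $t$ be a live trace inside $U(P)$. By (R3), (B), and (R4), it belongs to $P$. If it is local, the part that makes it local has a region meeting $U(P)$. That part is included in $P$, by (A) and (R2). Thus $t\in P^*$, which proves the claim.

For $e=xy$, abbreviate $\Phi(P_e^J)$ by $\Phi^J$, and $\Phi(\eta(o))$ by $\Phi_o$. We have $\Psi(P_e^\emptyset)=\Phi^\emptyset$, and inclusion–exclusion gives

$$
\begin{aligned}
\Psi(P_e^{\{x\}})&=\Phi^{\{x\}}-\Phi^\emptyset\Phi_x,\\
\Psi(P_e^{e})&=\Phi^{e}-\big(\Phi^{\{x\}}\Phi_y+\Phi^{\{y\}}\Phi_x-\Phi^\emptyset\Phi_x\Phi_y\big)\prod_{T\supset e}\Phi_T.
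\end{aligned}
$$

To compute $\mathbb E[\Psi(P_e^J)]$, resolve the vertices in $J$. A branch contributes zero if some $\eta(e,x)$ with $x\in J$ has no live trace. In every other branch, the claim applies to all edge particles in the formula. The factors of each product have disjoint regions, so the expectation is obtained from recursive calls.

*Step 3: summing over selections.* Write $b_o$ for $\mathbb E[\Phi(\eta(o))]$ when $o$ is a vertex or a triangle, and $b_e$ for $\mathbb E[\Phi(P_e^\emptyset)]$. These polynomials are nonzero, since they equal $1$ at $z=1$.

As in [6], form $H^+$ by adding to $H$, for each edge $e=xy$, a vertex $n_e$ adjacent to $x$ and $y$. Selections correspond bijectively to matchings of $H^+$: use $xy$ if both endpoints select $e$, and $xn_e$ if only $x$ does. Put

$$h(xn_e)=\frac{\mathbb E[\Psi(P_e^{\{x\}})]}{b_eb_x},\qquad h(xy)=\frac{\mathbb E[\Psi(P_e^{e})]}{b_eb_xb_y\prod_{T\supset e}b_T}.$$

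Then (2) equals $\big(\prod_o b_o\big)\sum_M\prod_{a\in M}h(a)$, where $o$ ranges over the vertices, edges, and triangles of $H$, and $M$ over all matchings of $H^+$.

Add an isolated vertex if necessary, so that $H^+$ has even order, and let $h$ be zero on non-edges. Every matching extends to an odd number of perfect matchings of the complete graph on $V(H^+)$. In characteristic two, therefore,

$$\sum_M\prod_{a\in M}h(a)=\sum_{N}\prod_{a\in N}(1+h(a)),$$

where $N$ ranges over those perfect matchings. Since signs disappear, the right side is the Pfaffian of the symmetric matrix with zero diagonal and off-diagonal entries $1+h(a)$. At a point of $\mathbb F$, it is the unique square root of the determinant.

We can thus evaluate (2) at every point that is not a root of any $b_o$. There are polynomially many roots, so enough points remain for interpolation. ∎

*Proof of Theorem 5.1.* In each block, choose all weights but one independently and uniformly at random, and let the last complete the sum to $1$. Reduce the profile to families, and compute its distribution by Lemma 5.8.

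The coefficient belonging to a vector $v$ is a polynomial in the random weights, of degree at most $|\mathbf{db}|$. It is zero if $v$ is not in the spectrum. If a repair has profile $v$, the polynomial equals $1$ when exactly the rows of that repair have weight $1$ and all others have weight $0$. So it is nonzero in that case.

Output the vectors with a nonzero coefficient. By the Schwartz–Zippel lemma and a union bound, a field whose elements have polynomially many bits gives the stated probability.

Finally, all recursions have bounded depth. Every split, hitting set, and application of Lemmas 5.5 and 5.6 increases the numbers of pieces and parameters by computable amounts that are independent of $\Lambda$ and $\mathbf{db}$. This gives both the bound $c(q)$ and the polynomial running time. ∎

## 6 Bodies without Bridges

**Theorem 6.1.** *If $q$ has no small bridge, then for every $\Lambda$ the spectrum is computable in deterministic polynomial time, and a natural number coding it is defined by a term of $\mathsf{AGGR[FOL]}$.*

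*Proof.* We modify the procedure of Section 5 so that its decisions depend only on equalities between parameters and on the labels of fixed rows.

First, let each $D_F$ initially contain all facts over $\mathbf{dom}$ that match $F$, whether or not they occur in $\mathbf{db}$. Fixing a block removes its other facts, or all its facts if it is empty in $\mathbf{db}$. This does not affect the values of pieces, and splitting works as before. We maintain that every $D_F$ is invariant under the permutations of $\mathbf{dom}$ that fix the parameters. It is then definable from the parameters without quantifiers.

Second, group the traces of a coherent family into components, linking two traces when they use a common block. Every component has an *anchor*, that is, a value occurring freely in the key of every block it uses. Otherwise, Lemma B.1 gives a small bridge.

For a block $B$ used by a trace, let $K(B)$ be the set of anchors of its component. Put $U_K=\{B\mid K(B)=K\}$. Every trace lies inside exactly one $U_K$, and $K$ is a hitting set for $U_K$. Moreover, $U_K$ is invariant under permutations fixing the parameters and the values in $K$.

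In Lemma 5.6 we can now take $U=U_{K(B)}$, or $U=\{B\}$ if no trace uses $B$. For a special block, $K(B)$ is contained in the set $E$ by which Lemma 5.7 splits. That lemma therefore holds and preserves invariance.

In place of Lemma 5.8, let $\mathsf{Spec}(Q)$ be the set of values of $\mathsf{val}_Q$ on repairs. Since the sets $U_K$ are disjoint,

$$\mathsf{Spec}(Q)=\sum_K\mathsf{Spec}(Q|U_K).$$

Here $X+Y=\{x+y\mid x\in X,\,y\in Y\}$, and $K$ ranges over nonempty sets of at most $|\mathsf{vars}(q)|$ values of $\mathbf{db}$. Each summand is computed recursively after splitting by $K$. All sets of vectors have polynomial size, so this is a polynomial-time algorithm.

By invariance, each step has finitely many cases, determined by the equality type of the parameters, the labels of fixed rows, and which fixed blocks are empty. Code finite sets of vectors by natural numbers. The computation is then a bounded nesting of the following operations, each of which gives a term.

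- The value of a component without uncertain atoms is a vector of counts.
- Applying the polynomial of a reduction to a coded set is a function of finitely many terms.
- The union over the rows of a fixed block is an aggregate of codes.
- For each size $j$, the sum over sets $K$ of size $j$ is an aggregate over tuples of $j$ distinct values. Its operator first divides all multiplicities by $j!$. ∎

## 7 The Trichotomy and Its Consequences

*Proof of Theorem 1.1.* Assign $q$ to class III if it has a small fork, to class II if it has a small bridge but no small fork, and to class I otherwise. This is effective by Lemma 4.4. The negative statements follow from Theorem 4.6. The possible answers and both bounds, including the test for $\bot$, are functions of the spectrum. They are computable from it in polynomial time if the operator is. The positive statements thus follow from Theorems 5.1 and 6.1. ∎

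*Proof of Corollary 1.2.* In classes I and II, apply Theorem 1.1 with a single label. In class III, let $\varphi$ be a hard filter. Replace every row $(R(\vec a,c),\lambda)$ with $R\ne L$ by the fact $R(\vec a,(c,\lambda))$. Replace every row $(L(c_1,\dots,c_{n-1}),\lambda_n)$ by all facts $L((c_1,\lambda_1),\dots,(c_{n-1},\lambda_{n-1}))$ for which $\varphi(\lambda_1,\dots,\lambda_n)$ is defined. Repairs correspond bijectively, and selected embeddings in the old repair correspond bijectively to embeddings in the new one. ∎

*Exact Matching* asks whether a graph with red and blue edges has a perfect matching with exactly $k$ red edges.

**Proposition 7.1.** *Exact Matching reduces in polynomial time to the upper bound of a $\mathtt{COUNT}$-query with body $q_2$.*

*Proof.* Let the graph have $2N$ vertices, with $0\le k\le N$. Add $N-k+1$ isolated red edges and $k+1$ isolated blue edges. For each edge $ab$, create $R(\underline a,b)$ and $R(\underline b,a)$, labeled with its color. Select an embedding if its first row is red and its third row is blue.

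The edges with both rows in a repair form a matching, and every perfect matching arises in this way. If the matching has $r$ red and $b$ blue edges, then $r,b\geq1$, $r+b\le 2N+2$, and the answer is $4rb$. The upper bound equals $4(N+1)^2$ exactly when the padded graph has a perfect matching with $N+1$ red edges. This holds exactly when the original graph has one with $k$ red edges. ∎

## 8 Summary and Open Questions

We classified all conjunctive bodies by the complexity and rewritability of their range consistent answers, uniformly over filters on finitely many labels. Bridges obstruct rewriting, and forks obstruct tractability. Unless $\mathrm{NP}=\mathrm{RP}$, a body whose $\mathtt{COUNT}$ upper bounds are tractable under all filters also has a tractable spectrum, where tractable means randomized polynomial time. Hence no assumption of monotonicity or associativity is needed for such a body.

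Three questions remain. The first is the complexity of deciding the class of a body, for which our procedure gives no practical bound. The second is to refine class III, for example by considering only lower bounds of $\mathtt{COUNT}$, or only filters that are conjunctions of conditions on single rows. The third concerns unbounded numbers written in binary. The set of possible sums can then have exponential size, so an algorithm must find the bounds without listing it.

## A Proof of Lemma 4.4

We shorten any spider over $(C,S)$ to a size computable from $q$ and $|C|$. A finite search up to renaming of values then decides existence.

**Removing shared blocks.** Form the graph on the nodes in which two nodes are adjacent if their traces use a common block. Attach a pendant terminal to each tip. Take a minimal connected induced subgraph containing the terminals. For $k=2$, it is a path, and we take any non-terminal node as center.

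For $k=3$, it consists of a shortest path between two terminals and a shortest path from the third terminal to the first path. By minimality, the last vertex off the first path has either one neighbor on it or two consecutive neighbors. The subgraph is thus a subdivided claw, or a triangle with three paths attached. In the latter case, two nodes of the triangle were non-adjacent in the original tree. Delete the edge between them, and take the third as center.

We obtain a spider in which non-adjacent nodes share no block, except possibly for one pair of neighbors of the center.

**Shortening the legs.** Let $V$ consist of $C$ and the values at the center and its neighbors. Call the remaining nodes *outer*. Two tiles are *similar* if a permutation of $\mathbf{dom}$ fixing $V$ pointwise maps one to the other. The number of similarity classes has a bound computable from $q$ and $|C|$.

If a leg has two similar outer nodes, cut out the segment between them and identify them, applying the permutation to the remainder of the leg. Repeat until no such pair is left. Then rename values outside $V$ so that different legs have none in common and (S1) holds.

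Consecutive nodes still share a block, and every outer node is similar to an old outer node of its leg. An outer node shares no block with the center or another leg. Indeed, such a block would have its key in $V$, and would have been shared before.

Replace $X_i$ by the union of $X_i\cap V$ and the free values of leg $i$ outside $V$. These sets are pairwise disjoint. The tip of leg $i$ has a key in $C\cup X_i$, and no other node outside that leg has one. Finally, replace each nonempty leg by a shortest sequence of its nodes that starts at its first node, has consecutive nodes sharing a block, and ends at a node with such a key. The result satisfies (S1)–(S3) and has the required size. ∎

## B Proof of the Region Lemma

### B.1 Wires

In every match, replace the value $a$ of each free variable by a new value $a^\circ\notin C$. By coherence, equal uncertain facts remain equal, and uncertain facts of the same block remain in the same block. Erasing the superscripts shows that no new equalities arise. We may therefore regard the traces of $Q$ as traces of tiles over $(C,S)$.

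For a block $B$ used by a trace, let $\kappa(B)\ne\emptyset$ be its set of key values outside $C$. Group the traces into components, linking those that use a common block. A component is *anchored* if some value belongs to $\kappa(B)$ for all blocks $B$ that it uses.

Let $t$ belong to a component that is not anchored. There is a walk

$$t=t_0,\ B_1,\ t_1,\ \dots,\ B_j,\ t_j$$

in which $t_{i-1}$ and $t_i$ both use $B_i$, and $\bigcap_i\kappa(B_i)=\emptyset$. To find it, start at a block $B_1$ of $t$ and visit, for each value of $\kappa(B_1)$, a block whose key lacks that value.

Let $\rho_0$ be the identity. Let $\rho_i$ agree with $\rho_{i-1}$ on $C\cup\kappa(B_i)$ and map the other free values of $t_i$ injectively to new values. Each $\rho_i(t_i)$ is the trace of a tile, and consecutive ones share a block. All free values of $\rho_j(t_j)$ are new.

Cut this sequence at the first trace that uses a block $B$ with $\kappa(B)$ entirely new. We call the result a *wire from $t$*. Different wires use disjoint sets of new values.

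### B.2 The Graph

Take two wires from every trace in an unanchored component. The graph $G$ has three kinds of vertices.

- The traces on the wires, with equal traces identified. Two traces are adjacent if they conflict.
- A *connector* for each pair of distinct traces that share a block without conflicting. It is adjacent to exactly these two traces.
- A *terminal* for each wire, adjacent only to the last trace of that wire.

Each wire gives a path in $G$ from its first trace to its terminal.

**Lemma B.1.** *For $k\in\{2,3\}$, an induced tree of $G$ containing $k$ terminals yields a $k$-spider over $(C,S)$. In particular, an unanchored component yields a bridge.*

*Proof.* Take the minimal subtree containing these terminals. Delete the terminals, and replace each connector by an edge. Only traces can have degree three, so the result is a center with $k$ legs. Choose a tile for each trace, with its own private values. Then (S1) holds.

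Adjacent traces share a block. Non-adjacent traces are distinct and, since the tree was induced, do not conflict. Thus (S2) holds. For (S3), take $X_i$ to be the new values of the $i$th wire that occur in the spider. The last trace of that wire is the only trace of $G$ with a key in $C\cup X_i$.

For the final statement, build $G$ from just two wires from one trace, and take a shortest path between their terminals. This uses only finitely many traces, so it also applies to the families of Section 6. ∎

There is no fork over $(C,S)$. Unless $G$ is empty, Theorem 3.1 with $Z$ the set of terminals therefore gives a strip decomposition $(H,\eta)$. Every component of $G$ contains a terminal, so $H$ has no isolated vertices.

### B.3 Simplifying the Decomposition

While $H$ has a vertex $x$ of degree two, with neighbors $y$ and $y'$, do the following. Create the edge $yy'$ if it is absent. Move $\eta(x)$, $\eta(xy)$, $\eta(xy')$, and the triangle part $\eta(xyy')$, if any, into $\eta(yy')$. Add $\eta(xy,y)$ to $\eta(yy',y)$, and add $\eta(xy',y')$ to $\eta(yy',y')$. Delete $x$, and give new triangles empty parts.

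Afterward, for each leaf $x$ with edge $e$, move $\eta(x)$ into $\eta(e)$ and make $\eta(e,x)$ empty.

Both operations preserve the conditions of a strip decomposition. Terminals remain in edge parts at their respective leaves, so each edge part contains at most two. Every nonempty end is now at a vertex of degree at least three, all of whose ends are nonempty. Every vertex in an end therefore lies in a triangle of $G$. Connectors and terminals lie in no triangle, so *ends contain only traces*.

Finally, add each anchored component to $G$, with its conflict edges, as the part of a new isolated vertex of $H$. It shares no block with the rest, because a block on a wire either has a new key value or is used by the component in which the wire starts. Let $U(P)$ be the set of blocks used by the traces in $P$.

### B.4 Verifying the Properties

Property (R1) and the second part of (R2) are immediate. For an anchored component, all properties are immediate, with an anchor as hitting set. We consider the other particles.

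**(R3) and (R2).** Suppose a trace $t$ of $G$ shares a block with a different trace in $P$. If they do not conflict, their connector has a neighbor in $P$ and lies in no end. By (B), it belongs to $P$. In either case, $t$ has a neighbor in $P$. This proves (R3). Since particles of a selection are disjoint and non-adjacent, it also proves (R2).

**(R4).** Let $t\in\eta(e,x)$ with $x\notin J$. There is another edge $f$ at $x$ and a trace $t'\in\eta(f,x)$, and $t$ conflicts with $t'$. Select $e$ at the vertices of $J$, and $f$ at both its endpoints. Both $P_e^J$ and $P_f^f$ are particles of this selection. The block in which $t$ and $t'$ conflict belongs to $U(P_f^f)$, so by (R2) it is not in $U(P_e^J)$.

**(R5).** Consider a collection of paths in $G$, each ending at a terminal, that are pairwise disjoint and have no edges between them. We make two observations.

First, if two or more of these paths meet ends at a vertex $x$, then only one end at $x$ is met, because different ends are completely adjacent.

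Second, at most four paths meet any edge part $\eta(f)$. At most two have their terminal there. Any other must reach another edge part, either directly or through a vertex or triangle part. In each case it meets two different ends at an endpoint of $f$. By the first observation, at most one path does so at each endpoint.

Together, the observations show that at most four paths meet ends at any one vertex.

Now choose $e=xy$ with $P\subseteq P_e^e$. By (R3) and (B), a trace of $Q$ inside $U(P)$ lies in $P_e^e$ or in an end at $x$ or $y$. Every path from it to a terminal meets $\eta(e)$, an end at $x$, or an end at $y$.

Take a maximal collection of traces of $Q$ inside $U(P)$ with pairwise disjoint free values, and one wire from each. Traces on different wires then have disjoint free values, and hence share no block. The corresponding paths are disjoint and have no edges between them. The collection therefore has at most $4+4+4=12$ members. By maximality, their free values form a hitting set, of size at most $12|\mathsf{vars}(q)|$.

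All constructions in this appendix take polynomial time. ∎
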